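# On the Memory Needed to Rent Edge Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application provider that rents edge resources has to decide online when to fetch its service and when to evict it. The RetroRenting policy does this with a single counter and has guarantees for both adversarial and stochastic inputs. We determine how far these guarantees can be improved with a given amount of memory.

Let $M$ be the fetch cost, $\kappa$ the edge capacity per time-slot and $c_{\min}$ the smallest rent. Assume $0<c_{\min}<\kappa\le M$, and put $\alpha=c_{\min}/\kappa$. We show that the best competitive ratio of a randomized policy with $S\ge 6$ states and no external clock, against an oblivious adversary, is
$$\frac{2}{1+\alpha}+\Theta\!\left((1-\alpha)\Big(\frac1S+\frac{\kappa}{M}\Big)\right),$$
with absolute constants. The main result is the lower bound, which allows arbitrary transition rules.

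The matching policy also does well for i.i.d. arrivals and negatively associated rents independent of them. If the mean load differs from the mean rent and $M$ is at least a constant multiple of $S$, its long-run cost per time-slot exceeds that of the best static decision by at most $e^{-\Omega(S)}$. A classical argument shows that this order of decay is the best possible.

## I. Introduction

Edge platforms let an application provider rent resources near its users, one time-slot at a time. Hosting a service at the edge saves the cost of forwarding requests to a back-end server. In exchange, the provider pays a rent that changes over time, and it pays a fetch cost whenever it downloads the service.

Narayana, Moharir and Karamchandani [1] proposed the RetroRenting (RR) policy for this problem and established three properties.

- Its competitive ratio is at most $4+2(\kappa-c_{\min})/M-3c_{\min}/\kappa$.
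- On stochastic inputs whose mean load differs from the mean rent, its excess cost decays exponentially in $M$.
- It can be run with one counter taking values in $[0,M]$.

They also showed that the Time-To-Live (TTL) policy, which stores only a timer, performs poorly.

The lower bound for general policies in [1] concerns deterministic policies and does not involve memory. It leaves open how much of the counter is needed, and how good the first two properties can be for a counter of a given size. We answer both questions up to constant factors.

### A. Our Contributions

Throughout, $c_{\min}<\kappa\le M$, the adversary is oblivious, and finite-state policies have no external clock.

We prove that every randomized policy with $S$ states misses the ratio $2/(1+\alpha)$ by $\Omega((1-\alpha)/S)$, however large $M$ is (Theorem 2). The reason is that a nearly optimal policy must stop fetching abruptly at a prescribed time, and a small Markov chain cannot do so.

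We give a policy that matches this bound (Theorem 1). With six states, its ratio is already below the bound stated for RR. Under the stochastic assumptions of Theorem 3, the same policy has an excess cost that is exponentially small in its number of states. Thus one policy makes order-optimal use of memory in both settings.

### B. Related Work

The model of [1] was extended to partial hosting in [2]. In [3], perturbed-leader policies are shown to have bounded regret for i.i.d. arrivals and constant rent. They store cumulative costs and the time index, so their memory is unbounded, and the bounds on their competitive ratios grow with $M$. The clipped counter behind RR also appears in energy generation scheduling [4].

Without memory limits, ratio 2 is optimal for online convex optimization with switching costs on the line [5], [6], and for randomized policies in its discrete version [7]. This corresponds to our limiting ratio as $\alpha\to0$. We borrow two ideas from these works: rounding a fractional schedule by monotone random moves, and comparing an arbitrary policy with a fractional reference schedule.

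Trading memory for randomness in online algorithms goes back to Raghavan and Snir [8]. For memoryless algorithms, ratio 3 is achievable in two-state task systems [9], and it is optimal for deterministic algorithms on the line [5]. Random bits, a different resource, are studied in [10]. We know of no earlier tight bound on the ratio of a rent-or-buy problem as a function of the number of states of a randomized policy.

Hellman and Cover [11] showed that a finite-state hypothesis test has at best an exponentially small error, and that saturating counters approach this limit. Theorem 4 adapts their result, and we claim no novelty for it. Probabilistic increments are familiar from approximate counting [12].

Aldous and Shepp [13] bounded from below the relative variance of a hitting time in a finite continuous-time chain. A variance bound does not suffice here, because the optimal fetch time is widely spread. We need to control the edge of its distribution.

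## II. System Setup

### A. Network and Cost Model

We use the model of [1]. In time-slot $t$, $x_t$ requests arrive and the rent is $c_t\in[c_{\min},c_{\max}]$. Let $r_t\in\{0,1\}$ indicate whether the service is hosted. A hosted service handles $\underline x_t=\min\{x_t,\kappa\}$ requests for free, and every other request costs one unit. The cost of the time-slot is
$$C_t=x_t-r_t\underline x_t+r_tc_t+M(r_{t+1}-r_t)^+ .$$
Choosing $r_1=1$ costs an additional $M$. We assume $0<c_{\min}<\kappa\le M$ and write
$$\alpha=\frac{c_{\min}}{\kappa},\qquad \beta=\frac1{1+\alpha},\qquad \rho^*=2\beta,\qquad g_t=\underline x_t-c_t .$$

### B. Sequence of Events in a Time-slot

Requests arrive and are served. The next rent $c_{t+1}$ is then announced, and the policy chooses $r_{t+1}$.

### C. Algorithmic Challenge

**Definition 1.** An *$S$-state policy* has at most $S$ states, each labelled "hosted" or "not hosted", and an initial distribution. At the end of time-slot $t$, it draws its next state from a distribution that depends only on its current state and on $(x_t,c_t,c_{t+1})$. The label of the new state is $r_{t+1}$.

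The transition probabilities may depend arbitrarily on the system parameters. Any timer or stored random seed counts as part of the state. TTL is a finite-state policy, and so is the counter form of RR when $M$ and the $g_t$ lie on a common lattice.

### D. Metric and Goal

*Adversarial setting.* The competitive ratio $\rho^{\mathcal P}$ is the least $\rho$ such that $\mathbb E[C^{\mathcal P}]\le\rho\,C^{\text{OPT-OFF}}$ for every fixed finite input. Here $C^{\text{OPT-OFF}}$ is the optimal offline cost.

*Stochastic setting.* We use the following assumption.

**Assumption 1.** The arrivals $X_t$ are i.i.d., with $\nu=\mathbb E[X_t]<\infty$ and $\mu=\mathbb E[\min\{X_t,\kappa\}]$. The rents have common mean $c$, are independent of the arrivals, and are negatively associated. That is, nondecreasing functions of disjoint sets of rents have nonpositive covariance.

The *excess cost* of a policy is
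$$\mathcal E^{\mathcal P}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[C_t]-\min\{\nu,\;c+\nu-\mu\}.$$
The benchmark is the cheaper of never hosting and always hosting, which is the quantity used in the stochastic analysis of [1]. For constant rent, it is the long-run cost of the optimal online policy.

## III. Main Results and Discussion

### A. Our Policy: Sampled Counter (SC)

Fix an integer $1\le n\le M/\kappa$. Put
$$b=\frac Mn,\qquad q=\frac{\alpha(1-\alpha)}{3n^2},\qquad \operatorname{side}(k)=\mathbf 1\{k>n/2\}.$$
The policy $\mathrm{SC}_n$ stores a counter $k\in\{0,\dots,n\}$, the hosting bit $r$ and a lock. When unlocked, it hosts with probability $\beta k/n$. When locked, it sets $r=\operatorname{side}(k)$. It therefore has $3(n+1)$ states.

**Algorithm 1 ($\mathrm{SC}_n$).** Start unlocked, with $k=r=0$. At the end of time-slot $t$:

1. Let $\xi_t=\operatorname{sign}(g_t)$ with probability $|g_t|/b$, and $\xi_t=0$ otherwise. Put $k'=\min\{n,(k+\xi_t)^+\}$.
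2. If unlocked: when $k'=k+1$ and $r=0$, set $r=1$ with probability $\beta/(n-\beta k)$; when $k'=k-1$ and $r=1$, set $r=0$ with probability $1/k$.
3. If locked and $\operatorname{side}(k')\ne\operatorname{side}(k)$: unlock, and draw $r$ from Bernoulli$(\beta k'/n)$.
4. Set $k=k'$. With probability $q\underline x_t/b$, lock and set $r=\operatorname{side}(k)$.

Step 1 needs $|g_t|\le b$. If an announced rent exceeds $b$, the policy splits the surplus into equal parts of size at most $b$. It processes these at once as imaginary time-slots without requests, and then treats the real time-slot as having rent $b$.

### B. Adversarial Setting

**Theorem 1.** For $1\le n\le M/\kappa$ and any $c_{\max}$,
$$\rho^{\mathrm{SC}_n}\le\rho^*+\frac{2(1-\alpha)}{n}.$$

Since $4-3\alpha-\rho^*=(3-\beta)(1-\alpha)$, this is below the bound of [1] even for $n=1$. Our main result shows that no other use of the states converges faster.

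**Theorem 2.**

(a) Every online policy, randomized or not, has $\rho^{\mathcal P}\ge\rho^*+(1-\alpha)\kappa/(10M)$.

(b) There is an absolute constant $C_0>0$ such that every $S$-state policy has
$$\rho^{\mathcal P}\ge\rho^*+C_0(1-\alpha)\Big(\frac1S+\frac\kappa M\Big).$$
This remains true if the definition of the ratio allows an additive constant, the rent is always $c_{\min}$, and every $x_t$ is $0$ or $\kappa$.

The proof gives $C_0=10^{-15}$, which we have not tried to optimize. Taking $n=\min\{\lfloor S/3\rfloor-1,\lfloor M/\kappa\rfloor\}$ in Theorem 1 gives the following.

**Corollary 1.** For $S\ge6$, the infimum $\rho_S$ of the ratios of $S$-state policies satisfies
$$C_0\le\frac{\rho_S-\rho^*}{(1-\alpha)(1/S+\kappa/M)}\le16 .$$

Thus the gap falls in inverse proportion to $S$ until $S$ is of order $M/\kappa$. By Theorem 2(a), even unlimited memory then reduces it by only a constant factor.

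**Remark 1.** Randomization is essential. Give a deterministic $S$-state policy rent $c_{\min}$, with $\kappa$ requests when it does not host and none when it does. Its state becomes periodic, with period at most $S$.

- If it always hosts on the cycle, its ratio is infinite.
- If it never hosts on the cycle, its ratio is at least $1/\alpha$.
- Otherwise it fetches in each period, and comparison with always hosting gives a ratio of at least $1+M/(c_{\min}S)$.

So for $S\le M/(\kappa-c_{\min})$, it cannot beat the ratio $1/\alpha$ of never hosting.

### C. Stochastic Setting

**Theorem 3.** Let Assumption 1 hold with $0<\mu\ne c$. Let $K=\max\{\kappa,c_{\max}\}$ and $1\le n\le M/K$. Then
$$\mathcal E^{\mathrm{SC}_n}\le C\,n^4\exp\Big(-\frac{n|\mu-c|}{4K}\Big),$$
where $C$ depends only on $\alpha,K,\mu,c$.

For $n=\lfloor M/K\rfloor$, the excess is exponentially small in $M$, as for RR, while the ratio tends to $\rho^*$. For smaller $n$, the exponent is limited by memory.

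**Theorem 4** (after [11])**.** Let the rent be $c_{\min}$, let $0<p_0<\alpha<p_1<1$, and put $\gamma=\frac{p_1(1-p_0)}{p_0(1-p_1)}$. For every $S$-state policy, there is an $i\in\{0,1\}$ such that i.i.d. arrivals distributed as $\kappa\cdot\text{Bernoulli}(p_i)$ give
$$\mathcal E^{\mathcal P}\ge\frac\kappa2\min\{\alpha-p_0,\;p_1-\alpha\}\,\gamma^{1-S}.$$

## IV. Proof Outlines

### A. Proof Outline for Theorems 1 and 3

Step 1 replaces the input by an unbiased sample. The offline saving is convex in the input, so sampling cannot reduce its mean. A quadratic potential compares the unlocked policy with this saving.

Locks are rare enough to cost little against an adversary. On a stochastic input, a lock on the correct side lasts exponentially long.

### B. Proof Outline for Theorem 2

We construct a Markov input on which no online policy saves anything in expectation (Lemma 3). This gives part (a).

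We then append that input to a run of busy time-slots of arbitrary length. A nearly optimal policy is forced to time its first fetch almost uniformly over $[0,N]$, where $N=M/(\kappa-c_{\min})$, and to fetch rarely just after $N$ (Lemma 5).

Finally, we decompose the path of the policy into loops. This shows that its first fetch time is blurred at scale $N/\sqrt S$ (Lemmas 6–8). The cost of the blur is quadratic in its relative width, which gives $1/S$.

## V. Proofs

For a schedule $r_t\in[0,1]$ with $r_0=0$, define the *saving*
$$G_T=\sum_{t=1}^Tr_tg_t-M\sum_{t=0}^T(r_{t+1}-r_t)^+ .$$
The total cost is $\sum_t x_t-G_T$. Let $\Delta_0=0$ and $\Delta_t=\min\{M,(\Delta_{t-1}+g_t)^+\}$, which is the counter of [1]. Put
$$B_T=\sum_{t\le T}\underline x_t,\qquad V_T=\sum_{t\le T}g_t^+,\qquad L_T=\sum_{t\le T}(\Delta_{t-1}+g_t-M)^+ .$$
We omit the subscript $T$ when it is clear.

**Lemma 1.** The optimal offline saving is $L$. Hence $L$ is convex in $(g_t)$. Moreover,
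$$V-L\le(1-\alpha)(B-L),\qquad \alpha B\le B-L,\qquad B-\beta(2L-V)\le\rho^*(B-L).$$
The last inequality is an equality if $V=(1-\alpha)B$.

*Proof.* We show by induction that the best saving through time-slot $t$ is $L_t$ if $r_{t+1}=0$, and $L_t+\Delta_t-M$ if $r_{t+1}=1$. This holds at $t=0$. Maximizing over $r_t$, the two values at time $t$ are
$$L_{t-1}+(\Delta_{t-1}+g_t-M)^+\quad\text{and}\quad L_{t-1}-M+(\Delta_{t-1}+g_t)^+,$$
as claimed. So $L$ is a maximum of affine functions.

Since $g_t^+\le(1-\alpha)\underline x_t$, we have $0\le L\le V\le(1-\alpha)B$. The three inequalities follow, the last because $1+\beta(1-\alpha)=2\beta$. ∎

### A. Proof of Theorem 1

The policy never fetches in an imaginary time-slot. So its real cost is at most its cost on the input expanded by those time-slots. Every offline schedule extends to the expanded input at equal cost, and $g_t^+\le(1-\alpha)\underline x_t$ still holds there. We may therefore assume $|g_t|\le b$.

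Let $k_t$ be the counter after time-slot $t$, let $o_t=\mathbf 1\{k_{t-1}=n,\ \xi_t=1\}$, and let $\phi(k)=k(k+1)/(2n)\in[0,n]$. Checking each possible move gives
$$w_t:=\beta\Big[\frac{k_{t-1}\xi_t}{n}-(k_t-k_{t-1})^+\Big]=\beta\Big[o_t-\Big(1+\frac1n\Big)(k_t-k_{t-1})^++\phi(k_t)-\phi(k_{t-1})\Big].\tag{1}$$
Since $r_t$ is independent of $\xi_t$ and $\mathbb E[b\xi_t]=g_t$,
$$\mathbb E[G]=b\,\mathbb E\sum_t\big[r_t\xi_t-n(r_{t+1}-r_t)^+\big].\tag{2}$$

Condition on all the $\xi_t$ and all the coins of Step 4. These determine the counter and the lock. By induction, an unlocked policy hosts with probability $\beta k/n$, and Step 2 fetches with probability $\beta(k_t-k_{t-1})^+/n$. So, apart from fetches in Steps 3 and 4, a time-slot that starts unlocked contributes at least $w_t$ in expectation to the sum in (2).

An *episode* begins when Step 4 locks an unlocked policy. It consists of the subsequent time-slots up to and including the release, or up to the horizon. By (1), $\sum w_t\le\sum o_t+n$ over an episode.

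- On side 0, we have $r_t=o_t=0$ throughout. The only possible fetch is at the release.
- On side 1, we have $r_t=1$ and $k_{t-1}\ge1$ throughout, so $\sum r_t\xi_t\ge\sum o_t-n$. The only possible fetch is at the lock.

Each episode therefore loses at most $3n$ relative to $\sum w_t$. The expected number of episodes is at most $qB/b$.

Now $(k_t-k_{t-1})^+=\xi_t^+-o_t$ and $b\,\mathbb E\sum\xi_t^+=V$. Also, $b\sum o_t$ is the value of $L$ for the sequence $(b\xi_t)$, so its mean is at least $L$ by convexity. Summing (1) gives
$$\mathbb E[G]\ge\beta(2L-V)-\frac\beta n(V-L)-\frac{\alpha(1-\alpha)}nB .$$
By Lemma 1, $B-\mathbb E[G]\le(\rho^*+2(1-\alpha)/n)(B-L)$. Requests beyond $\kappa$ add the same amount to the online and offline costs, so the theorem follows. ∎

### B. Proof of Theorem 2

In this subsection the rent is always $c=c_{\min}$. A time-slot is *busy* if $x_t=\kappa$ and *idle* if $x_t=0$, and we use no others. Put $u=\kappa-c$ and $N=M/u>1$, and let $I_t$ indicate a busy time-slot. Then $g_t\in\{u,-c\}$ and $V=(1-\alpha)B$.

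We first remove the additive constant in part (b). Suppose that a finite-state policy has $\mathbb E[C^{\mathcal P}(h)]-\rho C^{\text{OPT-OFF}}(h)$ bounded above over inputs $h$. Choose inputs $h_i$ approaching the supremum. Appending idle time-slots cannot lower this difference, so we may assume that each $h_i$ ends with $\Delta=0$.

By Lemma 1, the offline cost is then additive when any input $h$ is appended to $h_i$. Hence the policy's expected additional cost on $h$ is at most $\rho C^{\text{OPT-OFF}}(h)+o(1)$. Start the policy from a subsequential limit of its state distributions after the $h_i$. It then has ratio $\rho$ with no additive constant. Taking $h$ to be one idle time-slot shows that $r_1=0$ almost surely.

Put $\varepsilon=(\rho-\rho^*)^+/(1-\alpha)$. By Lemma 1 and $C^{\text{OPT-OFF}}\le B$, a policy with ratio $\rho$ satisfies
$$\mathbb E[G_T]\ge\beta(2L_T-V_T)-\varepsilon V_T\tag{3}$$
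on every such input. It remains to bound $\varepsilon$ from below.

Let $H_t$ be the saving of the fractional reference schedule $r_{t+1}=\Delta_t/M$. The next lemma compares it with the offline saving.

**Lemma 2.** Let $Q_t=2L_t-V_t+\Delta_t^2/(2M)$ and $d_t=|\Delta_t-\Delta_{t-1}|$. Then
$$(Q_t-Q_{t-1})-(H_t-H_{t-1})\ge\frac{|g_t|d_t}{2M}.$$

*Proof.* In a busy time-slot, the left side is $[(u-d_t)(M-\Delta_{t-1})+d_t^2/2]/M$, and $d_t=\min\{u,M-\Delta_{t-1}\}$. In an idle one, it is $[(c-d_t)\Delta_{t-1}+d_t^2/2]/M$, and $d_t=\min\{c,\Delta_{t-1}\}$. In both cases it equals $[(|g_t|-d_t)d_t+d_t^2/2]/M$, and $d_t\le|g_t|$. ∎

The *Markov input* changes from busy to idle with probability $u/(M+\kappa)$, and from idle to busy with probability $c/(M+\kappa)$. It is independent of the policy's coins.

**Lemma 3.** Under the Markov input, $G_t+Mr_{t+1}I_t$ is a supermartingale for every online policy. The processes $\sum_{s\le t}g_s+MI_t$ and $H_t+\Delta_tI_t$ are martingales.

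*Proof.* The transition probabilities give $\mathbb E[g_t+MI_t\mid\text{past}]=MI_{t-1}$. The increment of $G_t+Mr_{t+1}I_t$ is
$$r_t(g_t+MI_t-MI_{t-1})-M\big[(r_{t+1}-r_t)^+-I_t(r_{t+1}-r_t)\big].$$
The first term has conditional mean zero, and the bracket is nonnegative. The bracket vanishes for the reference schedule, which rises only after busy time-slots and falls only after idle ones. ∎

**Lemma 4.** If any online policy satisfies (3), then $\varepsilon\ge\kappa/(10M)$.

*Proof.* Run the Markov input from $I_0=0$. Lemma 3 gives $\mathbb E[G_T]\le0$ and $\mathbb E[H_T]\ge-M$. The counter rises by $V-L$ in total and falls by $V-L-\Delta_T$. So $\sum|g_t|d_t\ge\kappa(V-L)-cM$, and Lemma 2 yields
$$\mathbb E[2L-V]\ge\frac{\kappa}{2M}\mathbb E[V-L]-2M .$$
Substituting $2(V-L)=V-(2L-V)$ gives
$$\mathbb E[2L-V]\ge\frac{\kappa}{4M+\kappa}\mathbb E[V]-2M .$$
By (3), $\varepsilon\mathbb E[V]\ge\beta\mathbb E[2L-V]$. Letting $T\to\infty$, we get $\varepsilon\ge\beta\kappa/(4M+\kappa)\ge\kappa/(10M)$. ∎

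This proves part (a). It also gives $c\le10\varepsilon M$ and $1\le10\varepsilon N$, which will absorb rounding errors. The next lemma shows that (3) nearly determines the law of the first fetch.

**Lemma 5.** Let a policy satisfy (3), and let $\tau=\min\{t:r_{t+1}=1\}$ when all time-slots are busy, with $\min\emptyset=\infty$. Let $U$ be uniform on $[0,N]$. For every real $z\le3N$,
$$\big|\mathbb E(z-\tau)^+-\beta\,\mathbb E(z-U)^+\big|\le3\cdot10^4\,\varepsilon N .$$

*Proof.* Fix $m\ge0$. Present $m$ busy time-slots and one idle time-slot. Continue with the Markov input until the first time $\sigma\ge m+1$ at which $\Delta_\sigma=0$. Then $I_{m+1}=I_\sigma=0$. A run of $\lceil M/c\rceil$ idle time-slots forces a stop, so $\mathbb E[\sigma]<\infty$ and optional stopping applies.

By Lemma 3, $\sum_{m+1<t\le\sigma}g_t$ has mean zero. This sum is at least $L_\sigma-L_{m+1}-M-c$, so $\mathbb E[L_\sigma-L_{m+1}]\le2M$. We also have $\mathbb E[H_\sigma]=H_{m+1}$, so Lemma 2 gives $\mathbb E[V_\sigma-V_{m+1}]\le4M$. Thus $\mathbb E[V_\sigma]\le mu+4M$.

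Using Lemma 3, then (3), and then $H_\sigma\le2L_\sigma-V_\sigma$ from Lemma 2,
$$\mathbb E[G_m]\ge\mathbb E[G_{m+1}]\ge\mathbb E[G_\sigma]\ge\beta H_{m+1}-\varepsilon(mu+4M).$$
Since $H_{m+1}\ge H_m-c$, we obtain
$$\mathbb E[G_m]\ge\beta H_m-\varepsilon M(14+m/N).\tag{4}$$

On the all-busy input, let $y_t=\mathbb P(r_{t+1}=1)$, and let $f_m$ be the expected number of evictions by the end of time-slot $m$. Put $y_t^*=\beta\min\{t/N,1\}$. Then
$$\mathbb E[G_m]=u\sum_{t=0}^{m-1}y_t-M(y_m+f_m),\qquad \beta H_m=u\sum_{t=0}^{m-1}y_t^*-My_m^* .$$
With $A_m=\sum_{t=0}^{m-1}(y_t-y_t^*)$, inequality (4) becomes
$$A_{m+1}\le(1+1/N)A_m-f_m+\varepsilon(14+m/N)\qquad\text{for all }m\ge0.\tag{5}$$

Let $m\le4N$. Iterating (5) from $A_0=0$ gives $A_m\le72e^4\varepsilon N$. For a lower bound, put $\lambda=N/(N+1)$, solve (5) for $A_m$, and iterate over later indices. Since $|A_i|\le i$ and $f_i$ is nondecreasing,
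$$A_m\ge\sum_{i\ge0}\lambda^{i+1}\Big[f_{m+i}-\varepsilon\Big(14+\frac{m+i}N\Big)\Big]\ge Nf_m-19\varepsilon N .$$
Hence $|A_m|\le4000\varepsilon N$ and $f_m\le4000\varepsilon$.

Finally, $y_t\le\mathbb P(\tau\le t)\le y_t+f_t$ and $\mathbb E(m-\tau)^+=\sum_{t<m}\mathbb P(\tau\le t)$. The sum $\sum_{t<m}y_t^*$ is within 1 of $\beta\mathbb E(m-U)^+$. So the difference in the lemma is at most $20000\varepsilon N+1$ at integers $0\le m\le4N$. It is 1-Lipschitz in $z$ and vanishes for $z\le0$. The claim follows from $1\le10\varepsilon N$. ∎

We now use the bound on the number of states. From here on,
$$\delta=\frac{N}{50\sqrt S}.$$
We need two classical facts about a sum $\sum\pm d_i$ with independent fair signs.

- If $J'$ of the $|d_i|$ exceed $\delta$, the sum lies in $[-\delta,\delta]$ with probability at most $2^{-J'}\binom{J'}{\lfloor J'/2\rfloor}\le(J'+1)^{-1/2}$ (Erdős [14]).
- Its mean absolute value is at least $(\sum d_i^2/2)^{1/2}$ (Szarek [15]).

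**Lemma 6.** Let $D$ be a sum of at most $S$ independent symmetric variables $D_i$. Suppose that $|D_i|\le a_i\le2\mathbb E|D_i|$ for constants with $\sum a_i\ge N$. Then
$$\mathbb P(|D|\le\delta)\le600\,\mathbb E\Big[\Big(\frac\delta{|D|}+\frac{|D|}N\Big)\mathbf 1\{|D|\ge4\delta\}\Big].$$

*Proof.* *Case 1: the $a_i$ that are at least $4\delta$ sum to at least $N/2$.* Let there be $J$ such indices. Each has $\mathbb P(|D_i|>\delta)\ge\mathbb P(|D_i|>a_i/4)\ge1/3$. So the number $J'$ of indices with $|D_i|>\delta$ dominates a Binomial$(J,1/3)$ variable, and $\mathbb E[1/(J'+1)]\le3/J$.

Condition on the $|D_i|$ and apply the two facts above. With Cauchy–Schwarz, they give
$$\mathbb P(|D|\le\delta)\le\sqrt{3/J},\qquad \mathbb E|D|\ge\frac{N}{4\sqrt{2J}}\ge8\delta .$$
Therefore $\mathbb E[|D|\mathbf 1\{|D|\ge4\delta\}]\ge\mathbb E|D|/2\ge N/(8\sqrt{2J})$. The claim holds with constant $8\sqrt6$.

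*Case 2: the $a_i$ below $4\delta$ sum to at least $N/2$.* The variances of these $D_i$ are each below $16\delta^2$. Their sum is at least $N^2/(16S)>64\delta^2$. Choose a subfamily whose sum $Z$ has variance $s^2\in[64\delta^2,80\delta^2]$. Then
$$\mathbb E[Z^4]\le3s^4+16\delta^2s^2\le\tfrac{13}4s^4 .$$
The Paley–Zygmund inequality gives $\mathbb P(|Z|\ge s/2)\ge9/52$. Markov's inequality gives $\mathbb P(|Z|>3s)\le13/324$. By symmetry, $\mathbb P(4\delta\le Z\le27\delta)\ge1/16$.

Condition on $D-Z=y\delta$, where we may assume $y\ge0$ by symmetry. The expectation in the lemma is then at least $1/(16(y+27))$. The probability on the left is at most $37/(y+27)$. This is trivial for $y\le10$, and for $y>10$ it follows from $\mathbb P(|Z|\ge(y-1)\delta)\le9/(y-1)$. Since $16\cdot37\le600$, the claim holds. ∎

The next lemma is the key step. It bounds the mass of a hitting time just before $N$ in terms of its mass after $N$.

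**Lemma 7.** Let $\tau$ be the hitting time of a set in a time-homogeneous Markov chain with at most $S$ states and any initial distribution. If $N\ge4S$, then
$$\mathbb P(N-\delta\le\tau\le N)^2\le4800\;\mathbb E[F_1(\tau)]\;\mathbb E[F_2(\tau)],\tag{6}$$
where
$$F_1(x)=(x-N)\mathbf 1\{N\le x\le2N\},\qquad F_2(x)=\Big(\frac1N+\frac{\delta}{(N-x)^2}\Big)\mathbf 1\{x\le N-2\delta\}.$$

*Proof.* We use the standard loop-erasure decomposition (see [16]). On $\{\tau<\infty\}$, let $v_1$ be the initial state. Let $v_{i+1}$ be the state following the last visit to $v_i$ before $\tau$, and stop when $v_{j+1}$ is in the target set. These states are distinct, so $j\le S$. Call their sequence the *skeleton*.

A path with this skeleton consists, for each $i\le j$, of some excursions from $v_i$ to its next visit, followed by the step to $v_{i+1}$. The excursions avoid the target set and $v_1,\dots,v_{i-1}$. This description is a bijection, and path probabilities factor over the pieces. So, given the skeleton,
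$$\tau=j+Y_1+\dots+Y_j ,$$
where the $Y_i$ are independent. Each $Y_i$ is a sum of i.i.d. excursion lengths, and the number of terms is an independent geometric variable on $\{0,1,\dots\}$.

It suffices to prove (6) conditionally on the skeleton. Taking square roots, averaging and applying Cauchy–Schwarz then gives (6) in general.

Fix a skeleton, and let $\tau'=j+\sum Y_i'$ be an independent copy of $\tau$. Put $a_i=Y_i+Y_i'$ and $D_i=Y_i-Y_i'$. Given all the $a_i$, the $D_i$ are independent and symmetric, with $|D_i|\le a_i$.

We claim that $\mathbb E[|D_i|\mid a_i]\ge a_i/2$. Suppose the two copies together make $h\ge1$ excursions at $v_i$. The number $\ell$ made by the first copy is then uniform on $\{0,\dots,h\}$. It is independent of the list of $h$ lengths, which is exchangeable. Hence
$$\mathbb E[D_i\mid h,\ell,a_i]=a_i\,\frac{2\ell-h}{h}.$$
Since $\mathbb E[|2\ell-h|\mid h]\ge h/2$, the claim follows. If $h=0$, then $a_i=0$ and there is nothing to prove.

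Let $W$ be the event $2N-2\delta\le\tau+\tau'\le2N$. It is determined by the $a_i$, and it implies $\sum a_i\ge2N-2\delta-2S\ge N$. Put $D=\tau-\tau'$. Lemma 6 and symmetry give
$$\mathbb P(N-\delta\le\tau\le N)^2\le\mathbb P(W,\ |D|\le\delta)\le1200\,\mathbb E\Big[\Big(\frac\delta D+\frac DN\Big)\mathbf 1\{W,\ D\ge4\delta\}\Big].$$
On the last event, $N+D/4\le\tau\le2N$ and $2\delta\le N-\tau'\le D$. So
$$\frac\delta D+\frac DN=D\Big(\frac{\delta}{D^2}+\frac1N\Big)\le4F_1(\tau)F_2(\tau').$$
Independence of $\tau$ and $\tau'$ gives (6). ∎

**Lemma 8.** In the setting of Lemma 7, suppose $|\mathbb E(z-\tau)^+-\beta\mathbb E(z-U)^+|\le\zeta$ for all $z\le3N$. Then $\zeta\ge10^{-10}N/S$.

*Proof.* We may assume $\zeta\le\delta^2/(64N)$, since otherwise the claim is immediate. Consider the tent function
$$\Lambda_{z,h}(x)=(h-|x-z|)^+=(z+h-x)^+-2(z-x)^++(z-h-x)^+ .$$
If $z+h\le3N$, then $|\mathbb E\Lambda_{z,h}(\tau)-\beta\mathbb E\Lambda_{z,h}(U)|\le4\zeta$. We use this three times, recalling that $1/2\le\beta\le1$.

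- With $z=N-\delta/2$ and $h=\delta/2$, we get $\mathbb E\Lambda_{z,h}(\tau)\ge\delta^2/(16N)$. So $\mathbb P(N-\delta\le\tau\le N)\ge\delta/(8N)$.
- With $h=\delta$, every interval of length $\delta$ centred at $z\le N$ has probability at most $3\delta/N$. So $\mathbb E[F_2(\tau)]\le\frac1N+\frac3N\sum_{i\ge2}i^{-2}\le\frac3N$.
- With $z=2N$ and $h=N$, we get $\mathbb E[F_1(\tau)]\le4\zeta$.

Substituting in (6) gives $\zeta\ge\delta^2/(64\cdot57600\,N)\ge10^{-10}N/S$. ∎

*Proof of Theorem 2(b).* On the all-busy input, an $S$-state policy is a time-homogeneous Markov chain. Its first fetch time is the hitting time of the states labelled "hosted".

If $N\ge4S$, Lemmas 5 and 8 give $\varepsilon\ge3\cdot10^{-15}/S$. If $N<4S$, then $\varepsilon\ge1/(10N)\ge1/(40S)$. Averaging with Lemma 4 gives $\varepsilon\ge10^{-15}(1/S+\kappa/M)$ in both cases. ∎

### C. Proof of Theorem 3

Here $|g_t|\le K\le b$, so there are no imaginary time-slots. Write $\xi_t=\lfloor g_t/b+U_t\rfloor$ with independent uniform variables $U_t\in[0,1)$. Negative association is preserved by independent unions, by a common sign change, and by nondecreasing functions of disjoint sets of variables [17]. So the $\xi_t$ are negatively associated.

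Put $(z_t,\eta_t)=(k_t,\xi_t)$ if $\mu<c$, and $(z_t,\eta_t)=(n-k_t,-\xi_t)$ if $\mu>c$. Let $\theta=|\mu-c|/(2K)\le1/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\theta\eta_t}]\le1-\frac{\theta|\mu-c|}b+\frac{\theta^2K}b=1-\frac{\theta^2K}b .$$
We have $e^{\theta z_t}\le e^{\theta z_{t-1}}e^{\theta\eta_t}+\theta\mathbf 1\{\eta_t=-1\}$, and $z_{t-1}$ is nondecreasing in $\eta_1,\dots,\eta_{t-1}$. Negative association gives
$$\mathbb E[e^{\theta z_t}]\le\Big(1-\frac{\theta^2K}b\Big)\mathbb E[e^{\theta z_{t-1}}]+\frac{\theta K}b .$$
Hence $\limsup_t\mathbb E[e^{\theta z_t}]\le1/\theta$, and
$$\limsup_t\mathbb P(z_t\ge n/2-1)\le p:=\frac2\theta e^{-\theta n/2}.$$

Call time $t$ *settled* if the policy ends time-slot $t$ locked and with $z_t<n/2$. It then takes the better static decision. Let $\ell=\lceil\theta nb/(q\mu)\rceil$. Time $t>\ell$ is settled unless one of the following occurs:

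- $z_{t-\ell}\ge n/2$;
- some $s\in(t-\ell,t]$ has $z_{s-1}\ge n/2-1$ and $\xi_s\ne0$;
- the coin of Step 4 fails in every time-slot of $(t-\ell,t]$.

Given the input and the earlier coins, $\xi_s\ne0$ has probability at most $K/b$. The coins of Step 4 are i.i.d. with success probability $q\mu/b$. Therefore
$$\limsup_t\mathbb P(t\text{ is not settled})\le p':=p\Big(1+\frac{\ell K}b\Big)+e^{-\theta n}=O(n^3e^{-\theta n/2}).$$
The implied constant is independent of $M$, because $\ell K/b\le1+\theta nK/(q\mu)$.

Wrong hosting decisions add at most $Kp'$ to the excess cost. A fetch in time-slot $t$ requires that $t-1$ is not settled or that $z_{t-1}\ge n/2-1$. It also requires $\xi_t\ne0$ or a success in Step 4, which has conditional probability at most $2K/b$. Since $M=nb$,
$$\mathcal E^{\mathrm{SC}_n}\le Kp'+2nK(p+p')=O(n^4e^{-\theta n/2}).\qquad∎$$

### D. Proof of Theorem 4

Under the two arrival laws, the policy forms two Markov chains with the same transition graph. The ratio of corresponding positive transition probabilities lies in $[\frac{1-p_1}{1-p_0},\frac{p_1}{p_0}]$.

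We use the Markov chain tree theorem [18]. Consider the spanning forests of this graph that are directed towards their roots and have the maximum number of arcs. Weight each by the product of its transition probabilities. The expected long-run fraction of time in state $v$, starting from $v_0$, is the share of the total weight carried by forests in which $v$ is the root of $v_0$.

Each forest has at most $S-1$ arcs. So the expected long-run hosting fractions $\pi_0,\pi_1$ under the two laws satisfy $\pi_1\le\gamma^{S-1}\pi_0$. Hence $1-\pi_1\ge1/2$ or $\pi_0\ge\gamma^{1-S}/2$. Since $r_t$ is independent of $X_t$, the corresponding excess costs are at least $\kappa(p_1-\alpha)(1-\pi_1)$ and $\kappa(\alpha-p_0)\pi_0$. ∎

## VI. Conclusions and Future Work

For $c_{\min}<\kappa\le M$, we have determined up to absolute constants how the best competitive ratio for service hosting depends on the number of states. The gap to $2/(1+\alpha)$ falls as $1/S$ until it reaches a floor set by $\kappa/M$. A sampled counter attains this rate, and under the assumptions of Theorem 3 it also has exponentially small excess cost.

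The constants in Corollary 1 are far apart, and the sharp coefficient of $1/S$ remains open. Our lower bound also uses time-homogeneous transitions. We do not know whether a free clock permits a faster rate.
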